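\documentclass[conference]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Mismatched Guesswork of Codewords:\\ Cutoff Rates of Order $\rho\ge1$ for Binary Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a receiver that guesses the transmitted codeword in the order given by a memoryless metric which need not match the channel. For every memoryless binary-input channel, every positive metric and every $\rho\ge1$, we find the smallest growth rate of the $\rho$-th moment of guesswork that any code can achieve. This gives a single-letter formula for the mismatched cutoff rate and shows that random constant-composition codes attain it. The range of moments is sharp: for each $\rho\in(0,1)$ there is a binary-input channel on which the formula fails. We also treat additive noise on $\mathbb{F}_2^k$ when the noise law is close to a generic positive tilt of the model. There, for $\rho\ge 1$, the best code loses exactly the mismatch penalty of guessing the noise alone. Finally, we determine the computational cutoff rate of the stack decoder with a mismatched metric and an adjustable bias, on binary-input channels where the metric can mistake each letter for the other.
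\end{abstract}

\section{Introduction}

Suppose that a codeword, chosen uniformly from a code of rate $R$, is sent over a memoryless channel $W$. The receiver tries the codewords in decreasing order of a metric $\prod_i q(x_i,y_i)$ until it reaches the right one. The number of trials $G$ is the guesswork of the codeword. The largest rate at which codes can keep $\E[G^\rho]$ close to one is the cutoff rate of order $\rho$. Ar{\i}kan determined it for the matched metric $q=W$~\cite{Arikan96}, and used it to sharpen the known lower bounds on the work of sequential decoding~\cite{JB,Arikan88}. Ar{\i}kan and Merhav extended the result to joint source-channel coding~\cite{AM}.

Guessing with a wrong model is well understood when there is no code to design. Sundaresan bounded its cost~\cite{Sundaresan}. Salamatian, Liu, Beirami and M\'edard found its exact exponents through projections on tilted families, and asked how these relate to random coding~\cite{SLBM}. Miyamoto, Combes and Yang computed the exponents of mismatched noise-guessing decoders for random codes~\cite{MCY}. Random coding also gives the classical generalized cutoff rate~\cite{OL,KS} and its constant-composition counterparts~\cite{CK,SMG}.

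The difficulty lies in the converse, since a code can be built to hide the defects of a metric. For the error probability, such codes do beat random ones~\cite{CN,Lapidoth}. Balakirsky claimed that they cannot raise the achievable rate when the input is binary~\cite{Balakirsky}. Scarlett {\em et al.} disproved the claim~\cite{SSMG}, and Scarlett recently located the errors in the argument~\cite{Scarlett26}. The known single-letter converses~\cite{KG,SB} do not in general meet the achievable rates; see~\cite{survey} for background.

In this paper we prove that the binary-input converse is true for guesswork. For every $\rho\ge1$, every output alphabet and every positive metric, no code has a smaller guessing exponent than random constant-composition codes (Theorem~\ref{thm:binary}). To our knowledge, no matching converse was known for arbitrary metrics, even for $\rho=1$. The proof rests on two observations. First, H\"older's inequality bounds the $\rho$-th moment from below by a weighted count of pairs of codewords, with no exponential loss for random codes. Second, on a binary type class the weight of a pair is exponential in its Hamming distance, and hence is a positive semidefinite kernel. The use of such kernels goes back to Jelinek~\cite{Jelinek} and Blahut~\cite{Blahut}.

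On larger alphabets the weight is no longer of this form, because each pair of codewords selects its own tilt of the metric. We overcome this for even additive noise near a generic positive tilt of the model, by building a positive semidefinite kernel that suppresses the atypical pairs (Theorem~\ref{thm:additive}). On $\mathbb{F}_2^k$ every noise is even, and the exponent of~\cite{SLBM} becomes the exact limit for all codes on an open set of noise laws and models. Neither $\rho\ge1$ nor evenness can be dropped (Corollary~\ref{cor:sharp}). We do not determine the mismatch capacity.

Section~\ref{sec:background} sets up the notation and the geometric tools. Section~\ref{sec:matched} recalls the matched case and the random coding bound. Section~\ref{sec:mismatched} contains the main theorems, Section~\ref{sec:sequential} applies them to sequential decoding, and Section~\ref{sec:conclusion} concludes.

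\section{Background}\label{sec:background}

\subsection{Notation}

Logarithms are natural, $[r]^+=\max\{r,0\}$, and $\|A\|_\rho=(\E|A|^\rho)^{1/\rho}$. The channel has a finite input alphabet $\X$ and an arbitrary measurable output alphabet $\mathcal{Y}$. We write $W_a$ for the output law of the letter $a$, and $Y_a\sim W_a$ for independent outputs. A metric is a measurable map $q:\X\times\mathcal{Y}\to(0,\infty)$, extended to words by products.

A code is a list of $M$ words of $\X^n$, possibly with repetitions. A uniformly chosen word $X^n$ of the list is sent, and $Y^n$ is received. The guesswork $G$ is the number of words $x'$ in the list with $q(x',Y^n)\ge q(X^n,Y^n)$.\footnote{Ties are counted against the guesser. Breaking them uniformly at random lowers $\|G\|_\rho$ by a factor of at most two when $\rho\ge1$, by Jensen's inequality.} We study
\begin{equation}
\mathcal{E}_\rho(R)\triangleq\lim_{n\to\infty}\frac1n\log\min\|G\|_\rho ,
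\end{equation}
where the minimum is over codes of length $n$ with $\lceil e^{nR}\rceil$ words. The existence of the limit is part of our statements. As in~\cite{BL} for the matched metric, the cutoff rate $C_\rho$ is the supremum of the rates $R\ge 0$ for which this minimum tends to one.

\subsection{Geometry}

For $\X=\{0,1\}$, the order of guessing depends only on
\[
\lambda(y)\triangleq\log\frac{q(1,y)}{q(0,y)} .
\]
Among words of equal weight, it does not change when $\lambda$ is scaled by a positive number or shifted. The tilted family therefore has two parameters.

\begin{definition}[tilted posterior]
For $\alpha\ge0$ and $b\in\mathbb{R}$, let
\begin{equation}
T_{\alpha,b}(x|y)\triangleq\frac{e^{(\alpha\lambda(y)+b)x}}{1+e^{\alpha\lambda(y)+b}},\qquad x\in\{0,1\}.
\end{equation}
For $\rho>0$, with the convention $1/\infty=0$, let
\begin{equation}\label{eq:R}
R_\rho\triangleq\sup_{\alpha\ge0,\;b\in\mathbb{R}}\ \log\sum_{a\in\{0,1\}}\left\|\frac1{T_{\alpha,b}(a|Y_a)}\right\|_\rho^{-1}.
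\end{equation}
\end{definition}

We have $0\le R_\rho\le\log2$, the lower bound coming from $\alpha=0$. The quantity $\rho R_\rho$ is the constant-composition Gallager function of~\cite{SMG}, optimized over the composition. We need one direction of the duality between this function and the primal form of~\cite{CK}. We prove it here to cover all $\rho$ and all output alphabets.

\begin{lemma}[dominant pair of letters]\label{lem:dual}
Let $P$ be a distribution on $\{0,1\}$ with full support, and let $\rho,\delta>0$. There is a law $Q$ of $(X,X',Y)$ under which $X\sim P$, $X'\sim P$, $\lambda(Y)$ is bounded, $\E[\lambda(Y)(X'-X)]\ge0$, and
\begin{equation}\label{eq:primal}
\tfrac1\rho D(Q_{Y|X}\|W|P)+I(X';X,Y)\le R_\rho+\delta .
\end{equation}
\end{lemma}

\begin{proof}
On the convex set of laws with $X\sim P$ and $\lambda(Y)$ bounded, consider the convex function
\[
F(Q)=\tfrac1\rho D(Q_{Y|X}\|W|P)+H(P)-H(X'|X,Y).
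\]
It equals the left side of \eqref{eq:primal} when $X'\sim P$. Let $\Phi(u,w)$ be its infimum subject to $\E[\lambda(Y)(X'-X)]\ge u$ and $\E[X'-X]=w$. Then $\Phi$ is convex, bounded below and nondecreasing in $u$. We must show that $\Phi(0,0)\le R_\rho$.

{\it Case (a): $\Pb(\lambda(Y_0)>\lambda(Y_1))>0$.} Condition $W_0$ and $W_1$ on bounded ranges of $\lambda$ so that the first has the larger mean of $\lambda$. Let $X'$ be independent of $Y$ given $X$, with $Q_{XX'}(1,0)=r$ and $Q_{XX'}(0,1)=r+w$, where $r=\frac12\min_aP(a)$. These laws show that $\Phi$ is finite near the origin. It therefore has a subgradient $(\alpha,b)$ there, with $\alpha\ge0$, and every $Q$ satisfies
\begin{equation}\label{eq:subgrad}
\Phi(0,0)\le F(Q)-\E[(\alpha\lambda(Y)+b)(X'-X)].
\end{equation}
Write $T=T_{\alpha,b}$. Take $Q_{Y|X=a}$ proportional to $T(a|y)^{-\rho}\mathbf{1}\{|\lambda(y)|\le L\}W_a(dy)$, and take $X'\sim T(\cdot|Y)$ given $(X,Y)$. The right side of \eqref{eq:subgrad} becomes
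\[
H(P)-\sum_a\frac{P(a)}{\rho}\log\E\big[T(a|Y_a)^{-\rho};\,|\lambda(Y_a)|\le L\big].
\]
Let $L\to\infty$. The limit is at most $R_\rho$, because $H(P)-\sum_aP(a)\log N_a\le\log\sum_aN_a^{-1}$ for all positive $N_0,N_1$.

{\it Case (b): $\lambda(Y_0)\le\theta\le\lambda(Y_1)$ almost surely, for some $\theta$.} As $\alpha\to\infty$, $T_{\alpha,b-\alpha\theta}(a|Y_a)$ tends to $e^{ba}/(1+e^b)$ on $\{\lambda=\theta\}$ and to one elsewhere. By bounded convergence, these limits may be included in the supremum \eqref{eq:R}.

Suppose that both $W_a$ give positive mass to $\{\lambda=\theta\}$. Restrict to laws with $X'=X$ outside this set, for which $\E[X'-X]=0$ implies $\E[\lambda(Y)(X'-X)]=0$. The argument of Case (a), in the variable $w$ alone and with the limiting posterior, gives the claim. If instead one of the two masses is zero, letting $b\to\infty$ or $b\to-\infty$ shows that $R_\rho=\log2$. Then $X'=X$ and truncations of $W$ give $\Phi(0,0)\le H(P)\le R_\rho$.
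\end{proof}

All our converses come from the next lemma. Call a kernel $K$ on a finite set {\em regular} if it is symmetric and positive semidefinite, with nonnegative entries and constant row sums. Let $\overline K$ be its average entry. For $\rho\ge1$, call $\varphi(x,y)\ge0$ a {\em test function} if $\|\varphi(x,Y^n)\|_{\rho/(\rho-1)}\le1$ whenever $x$ is the word sent.

\begin{lemma}[kernel bound]\label{lem:kernel}
Let $\rho\ge1$ and $A\subseteq\X^n$, and let $\mathcal{B}(x,x')\subseteq\mathcal{Y}^n$ be events. Suppose that a test function $\varphi$ and a regular kernel $K$ on $A$ satisfy
\begin{equation}\label{eq:J}
J(x,x')\triangleq\E\big[\varphi(x,Y^n)\mathbf{1}\{Y^n\in\mathcal{B}(x,x')\}\,\big|\,X^n=x\big]\ge K(x,x')
\end{equation}
for all $x,x'\in A$. For a code of $M$ words in $A$, let $N$ count the codewords $x'$ with $Y^n\in\mathcal{B}(X^n,x')$. Then $\|N\|_\rho\ge M\overline K$.
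\end{lemma}

\begin{proof}
Let $p$ be the empirical law of the code and $\mathbf{u}$ the uniform law on $A$. H\"older's inequality gives $\|N\|_\rho\ge\E[N\varphi]\ge M\,p^{\top}Kp$. Since $K\mathbf{u}$ is constant, it is orthogonal to $p-\mathbf{u}$. Hence $p^\top Kp=\overline K+(p-\mathbf{u})^\top K(p-\mathbf{u})\ge\overline K$.
\end{proof}

Until Section~\ref{sec:sequential} we take $\mathcal{B}(x,x')=\{y:q(x',y)\ge q(x,y)\}$, so that $N=G$.

The last tool confines a product kernel to typical pairs while keeping it positive semidefinite. It constrains the type of an auxiliary sequence, a device familiar from Elias-type bounds~\cite{Blahut}. For a function $f$ on a finite abelian group and a character $\chi$, write $\hat f(\chi)=\sum_uf(u)\chi(u)$. We call $f$ even if $f(-u)=f(u)$.

\begin{lemma}[Gaussian window]\label{lem:window}
Let $\kappa$ be an even positive distribution on a finite abelian group $\X$, with $\hat\kappa\ge\sigma>0$. Let $h_1,h_2:\X\to[-1,1]$ be even and have mean zero under $\kappa$. For each $n$ there is a function $\mathcal{K}$ on $\X^n$, with total mass at least $(n+1)^{-2}$, such that $\mathcal{K}(x'-x)$ is a regular kernel and
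\begin{equation}
\mathcal{K}(u^n)\le\sqrt e\;\kappa^n(u^n)\exp\bigg\{-\frac{n\sigma^2}8\max_{j=1,2}\Big(\frac1n\sum_ih_j(u_i)\Big)^2\bigg\}.
\end{equation}
\end{lemma}

\begin{proof}
Split $\kappa$ into four pieces indexed by $\xi\in\{\pm1\}^2$:
\[
\kappa_\xi=\tfrac14\,\kappa\cdot\big(1+\tfrac\sigma2(\xi^{(1)}h_1+\xi^{(2)}h_2)\big).
\]
Each piece is even and has mass $1/4$. It is nonnegative because $\sigma\le1$, and its Fourier transform is at least $(\hat\kappa-\sigma)/4\ge0$. Call $\xi_1,\dots,\xi_n$ balanced if $|\sum_i\xi_i^{(j)}|\le1$ for both $j$, and set
\[
\mathcal{K}(u^n)=\sum_{\text{balanced }\xi_1,\dots,\xi_n}\ \prod_i\kappa_{\xi_i}(u_i).
\]
This function is even and nonnegative and has a nonnegative transform, so it defines a regular kernel. Its mass is the probability that uniform signs are balanced, which is at least $(n+1)^{-2}$.

The ratio $\mathcal{K}(u^n)/\kappa^n(u^n)$ is the probability of being balanced when the $\xi_i$ are independent with laws $\kappa_\xi(u_i)/\kappa(u_i)$. Under these laws, the mean of $\sum_i\xi_i^{(j)}$ has absolute value $r=\frac\sigma2|\sum_ih_j(u_i)|\le n/2$. Hoeffding's inequality bounds the probability by $\exp\{-([r-1]^+)^2/(2n)\}\le\sqrt e\,e^{-r^2/(2n)}$.
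\end{proof}

\section{Matched Cutoff Rate}\label{sec:matched}

We recall the matched result, which serves as the benchmark.

\begin{theorem}[matched guessing exponent~\cite{Arikan96,AM}]\label{thm:matched}
Let $\mathcal{Y}$ be finite, $q=W$ and $\rho>0$. Then $\mathcal{E}_\rho(R)=[R-C_\rho]^+$, where
\[
C_\rho=\max_P\,-\frac1\rho\log\sum_y\Big(\sum_aP(a)W_a(y)^{1/(1+\rho)}\Big)^{1+\rho}.
\]
\end{theorem}

The converse in Theorem~\ref{thm:matched} holds for every order of guessing, so it cannot detect a cost of mismatch. The direct part carries over to any metric, in the following standard form.

\begin{lemma}[random coding]\label{lem:random}
Let $\rho>0$. Let $X^n$ and $\bar X^n$ be independent with the same law, and let $Y^n$ be the output for $X^n$. Put $p(x,y)=\Pb(q(\bar X^n,y)\ge q(x,y))$ and $\Gamma=M\|p(X^n,Y^n)\|_\rho$. Then some code of $M$ words satisfies
\[
\E[G^\rho]\le1+c\,(\Gamma^{\min\{1,\rho\}}+\Gamma^\rho),
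\]
where $c$ depends only on $\rho$.
\end{lemma}

\begin{proof}
Draw the words independently. Given $(X^n,Y^n)$, we have $G=1+B$ with $B$ binomial of mean at most $Mp$. Since $B$ is an integer, $G^\rho\le1+2^\rho B^\rho$. The conditional mean of $B^\rho$ is at most $(Mp)^\rho$ for $\rho\le1$, by Jensen's inequality. It is at most a constant times $Mp+(Mp)^\rho$ for $\rho\ge1$, by Rosenthal's inequality. Now average over $(X^n,Y^n)$.
\end{proof}

\section{Mismatched Cutoff Rate}\label{sec:mismatched}

\subsection{Binary inputs}

Our main result is the following.

\begin{theorem}[mismatched guessing exponent]\label{thm:binary}
For every memoryless channel with input $\{0,1\}$, every positive metric, every $\rho\ge1$ and every $R>0$,
\begin{equation}
\mathcal{E}_\rho(R)=[R-R_\rho]^+\qquad\text{and}\qquad C_\rho=R_\rho .
\end{equation}
\end{theorem}

No symmetry is assumed, and the metric may be arbitrarily far from the channel. Formula \eqref{eq:R} says that a code can correct the scale of $\lambda$, which never mattered, and its offset, which a constant composition cancels. Superposition, expurgation and algebraic structure gain nothing further in the exponent. The converse is contained in the next lemma, which we will use again for tree codes.

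\begin{lemma}[minorant on a type class]\label{lem:minorant}
Let $\rho\ge1$ and $\delta>0$. For all sufficiently large $n$ and every type class $\T\subseteq\{0,1\}^n$, there are a test function $\varphi$ and a regular kernel $K$ on $\T$ such that $J\ge K$ and $\overline K\ge e^{-n(R_\rho+\delta)}$.
\end{lemma}

\begin{proof}
By compactness, it suffices to prove the claim for large $n$ along any sequence of types $P_n$ converging to some $P$. If $P$ is a point mass, take $\varphi=1$ and let $K$ be the identity matrix. Then $\overline K=1/|\T|=e^{-o(n)}$.

Otherwise, take $Q$ from Lemma~\ref{lem:dual} with $\delta/3$ in place of $\delta$, and let $V_a=Q_{Y|X=a}$. Define
\[
\varphi_a=\Big(\frac{dV_a}{dW_a}\Big)^{1-1/\rho},\qquad c_a=\int\varphi_a\,dW_a,\qquad dU_a=\frac{\varphi_a}{c_a}\,dW_a ,
\]
with $\varphi_a=1$ when $\rho=1$. Then $\varphi(x,y)=\prod_i\varphi_{x_i}(y_i)$ is a test function. We have $D(V_a\|U_a)=\frac1\rho D(V_a\|W_a)+\log c_a$. Writing $Q_{aa'}$ for the law of $Y$ given $(X,X')=(a,a')$, the chain rule gives
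\begin{equation}\label{eq:chain}
\sum_{a,a'}Q_{XX'}(a,a')D(Q_{aa'}\|U_a)=I(X';Y|X)+\tfrac1\rho D(V\|W|P)+\sum_aP(a)\log c_a .
\end{equation}

Two words of $\T$ at Hamming distance $2j$ differ in $j$ positions of each of the two kinds. Therefore
\begin{equation}\label{eq:Jbinary}
J(x,x')=p_j\prod_ac_a^{nP_n(a)},\qquad p_j=\Pb(\Delta_1+\dots+\Delta_j\ge0),
\end{equation}
where the $\Delta_i$ are independent copies of $\lambda(\tilde Y_0)-\lambda(\tilde Y_1)$ with $(\tilde Y_0,\tilde Y_1)\sim U_0\times U_1$. This is the step that needs a binary input.

Since $X$ and $X'$ have the same law, $Q_{XX'}(0,1)$ and $Q_{XX'}(1,0)$ have a common value $w$. Suppose first that $w>0$, and let
\[
d=D(Q_{01}\|U_0)+D(Q_{10}\|U_1).
\]
By \eqref{eq:chain}, $d$ is finite. Under $Q_{01}\times Q_{10}$ the $\Delta_i$ are bounded and have nonnegative mean, so for large $j$ their sum is nonnegative with probability at least $1/3$. Under the same law, the log-likelihood ratio of $j$ samples against $U_0\times U_1$ is at most $j(d+\delta/3)$ with probability tending to one. A change of measure gives $p_j\ge\frac14e^{-j(d+\delta/3)}$ for large $j$. Every $p_j$ is positive, because $\Pb(\Delta_1\ge0)>0$. Hence there is $c>0$ such that
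\[
p_j\ge c\,e^{-n\delta/3}z^{2j}\qquad\text{for all }0\le j\le n,\quad\text{where }z=e^{-d/2}.
\]
If $w=0$, the same bound holds with $z=0$ and $0^0=1$, and we read $wd$ as zero below.

We now set
\[
K(x,x')=c\,e^{-n\delta/3}\,z^{d_H(x,x')}\prod_ac_a^{nP_n(a)},
\]
where $d_H$ is the Hamming distance. By \eqref{eq:Jbinary}, $J\ge K$. The matrix $z^{d_H}$ is a principal submatrix of $\left(\begin{smallmatrix}1&z\\z&1\end{smallmatrix}\right)^{\otimes n}$ with $0\le z\le1$, so it is positive semidefinite. Its row sums on $\T$ are equal, by permutation invariance. Thus $K$ is regular.

Finally, choose joint types with marginals $P_n$ that converge to $Q_{XX'}$. A fraction $e^{-nI(X;X')+o(n)}$ of the pairs in $\T\times\T$ have such a type, so
\[
\frac1n\log\overline K\ge\sum_aP(a)\log c_a-wd-I(X;X')-\frac\delta3-o(1).
\]
The term $wd$ is at most the left side of \eqref{eq:chain}. The right side of the last display is therefore at least
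\[
-\tfrac1\rho D(V\|W|P)-I(X';X,Y)-\frac\delta3-o(1)\ \ge\ -R_\rho-\frac{2\delta}3-o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Any code of $M$ words has at least $M/(n+1)$ words in one type class. One of them is sent with probability at least $1/(n+1)$, and deleting the others only lowers its guesswork. For large $n$, Lemmas~\ref{lem:kernel} and~\ref{lem:minorant} thus give
\[
\|G\|_\rho\ge(n+1)^{-2}Me^{-n(R_\rho+\delta)}.
\]
Together with $G\ge1$, this proves both converses.

For the direct part, fix $T=T_{\alpha,b}$ with both norms $N_a=\|1/T(a|Y_a)\|_\rho$ finite. Other parameters contribute at most zero to \eqref{eq:R} and can be ignored. Draw the words uniformly from a type class $\T$ whose type $P_n$ tends to $P(a)\propto1/N_a$. For $x,x'\in\T$, the inequality $q(x',y)\ge q(x,y)$ implies $\prod_iT(x'_i|y_i)\ge\prod_iT(x_i|y_i)$. As these products sum to at most one over $x'$,
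\[
p(x,y)\le\frac1{|\T|\prod_iT(x_i|y_i)},\qquad\|p\|_\rho\le\frac{\prod_aN_a^{nP_n(a)}}{|\T|}=e^{o(n)}\Big(\sum_aN_a^{-1}\Big)^{-n}.
\]
Lemma~\ref{lem:random} and optimization over $(\alpha,b)$ finish the proof.
\end{proof}

\begin{corollary}[mean guesswork]\label{cor:mean}
For every binary-input memoryless channel and positive metric,
\begin{equation}
C_1=\log\frac2{1+\inf_{\alpha\ge0}\zeta_\alpha},\qquad\zeta_\alpha\triangleq\sqrt{\E[e^{\alpha\lambda(Y_0)}]\;\E[e^{-\alpha\lambda(Y_1)}]}.
\end{equation}
\end{corollary}

\begin{proof}
For finite $\zeta_\alpha$, and after a shift of $b$, the sum in \eqref{eq:R} is
\[
\frac1{1+\zeta_\alpha e^b}+\frac1{1+\zeta_\alpha e^{-b}}=1+\frac{1-\zeta_\alpha^2}{1+\zeta_\alpha^2+2\zeta_\alpha\cosh b}.
\]
Only values $\zeta_\alpha\le\zeta_0=1$ matter, and for them $b=0$ is optimal.
\end{proof}

For example, send $\pm1$ through additive noise of density $\frac12e^{-|z|}$ and guess by Euclidean distance. We may take $\lambda(y)=y$. Then $\zeta_\alpha=e^{-\alpha}/(1-\alpha^2)$ for $\alpha<1$, with minimum at $\alpha=\sqrt2-1$. The cutoff rate is about $0.107$ nats, against $0.142$ nats for the matched metric.

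\subsection{Additive noise on larger alphabets}

A formula for all input alphabets would in particular give the Shannon capacity of every graph, by the reduction of~\cite{CN}. We turn instead to the setting closest to~\cite{SLBM}.

Let $\X$ be a finite abelian group with at least two elements. The receiver sees $(X+Z,S)$, where the noise $Z$ and the finite-valued side information $S$ have joint law $\mu$ and are independent of $X$. It has a model $\nu(z|s)>0$ and uses the metric $\nu(y-x|s)$. Let $\nu_\alpha(z|s)\propto\nu(z|s)^\alpha$ be the tilted conditional law, and define
\begin{equation}\label{eq:E}
E_\rho(\nu\|\mu)\triangleq\inf_{\alpha\ge0}\log\left\|\frac1{\nu_\alpha(Z|S)}\right\|_\rho .
\end{equation}
The objective is convex in $\alpha$. Uniform random words have $p\le|\X|^{-n}/\prod_i\nu_\alpha(Z_i|S_i)$, so Lemma~\ref{lem:random} gives
\begin{equation}\label{eq:adddirect}
\mathcal{E}_\rho(R)\le[R-\log|\X|+E_\rho(\nu\|\mu)]^+,\qquad C_\rho\ge\log|\X|-E_\rho(\nu\|\mu).
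\end{equation}

\begin{assumption}\label{ass:alpha}
In the rest of this section, the infimum in \eqref{eq:E} is attained at some $\alpha>0$.
\end{assumption}

Fix this $\alpha$, abbreviate $E=E_\rho(\nu\|\mu)$, and define the distribution
\[
\gamma(z,s)=e^{-\rho E}\mu(z,s)\,\nu_\alpha(z|s)^{-\rho}.
\]
Draw $(Z,S)\sim\gamma$ and then $Z'\sim\nu_\alpha(\cdot|S)$. Let $\kappa$ be the law of $Z-Z'$, and put
\[
\Delta=\log\frac{\nu(Z'|S)}{\nu(Z|S)},\qquad L_u(t)=\log\E[e^{t\Delta}\,|\,Z-Z'=u].
\]
Stationarity of \eqref{eq:E} in $\alpha$ is the equation $\E[\Delta]=0$. Note also that $L_0=0$.

Without side information, \eqref{eq:E} is the mismatched guesswork exponent of~\cite[Corollary~2]{SLBM}. That exponent is the maximum of $H(\Pi(\gamma'))-\frac1\rho D(\gamma'\|\mu)$ over the laws $\gamma'\propto\mu\nu^t$, where $\Pi(\gamma')$ is the tilt of $\nu$ with the same mean of $\log\nu$ as $\gamma'$. Indeed, $H(\Pi(\gamma'))\le-\E_{\gamma'}[\log\nu_\alpha]$, so Gibbs' inequality bounds the maximum by $E$. Equality holds at $\gamma'=\gamma$, because $\E[\Delta]=0$ says that $\Pi(\gamma)=\nu_\alpha$.

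Call the pair $(\mu,\nu)$ even if both are even in $z$. The functions $u\mapsto\kappa(u)$ and $u\mapsto L_u$ are then even. Define
\[
\sigma=\min_\chi\hat\kappa(\chi),\qquad\pi_0=1-\kappa(0),\qquad\epsilon=\max_u|L_u'(0)|,\qquad v=\min_{u\ne0,\,|t|\le1}L_u''(t).
\]
Here $\epsilon$ measures how far the common tilt $\alpha$ is from being right for each difference $u$ separately.

\begin{theorem}[converse for additive noise]\label{thm:additive}
Let $\rho\ge1$ and let $(\mu,\nu)$ be even and satisfy Assumption~\ref{ass:alpha}. Suppose that
\begin{equation}\label{eq:condition}
\sigma>0,\qquad v>0,\qquad\epsilon\le v,\qquad8\epsilon^2\le\sigma^2\pi_0v .
\end{equation}
Then there is $c>0$ such that every code of every length $n$ and size $M$ satisfies
\begin{equation}\label{eq:addconverse}
\|G\|_\rho\ge c\,n^{-5/2}\,\frac M{|\X|^n}\,e^{nE_\rho(\nu\|\mu)}.
\end{equation}
In particular, both bounds in \eqref{eq:adddirect} hold with equality.
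\end{theorem}

\begin{proof}
Use the test function $\varphi=\prod_i\big(e^{E}\nu_\alpha(z_i|s_i)\big)^{1-\rho}$, where $z_i=y_i-x_i$. Let $u^n=x'-x$, so that the competitor $x'$ corresponds to the noise $z_i'=z_i-u_i$. In each coordinate,
\[
\mu(z,s)\big(e^{E}\nu_\alpha(z|s)\big)^{1-\rho}=e^E\gamma(z,s)\nu_\alpha(z|s)=e^E\gamma(z,s)\nu_\alpha(z'|s)\,e^{-\alpha\Delta}.
\]
It follows that
\begin{equation}\label{eq:Jadd}
J(x,x')=e^{nE}\kappa^n(u^n)\,\E\big[e^{-\alpha\Sigma}\mathbf{1}\{\Sigma\ge0\}\big].
\end{equation}
Here $\Sigma$ is a sum of $n$ independent terms, the $i$-th distributed as $\Delta$ given $Z-Z'=u_i$.

Let $\pi$ be the fraction of nonzero $u_i$, let $F(t)=\frac1n\sum_iL_{u_i}(t)$, and let $m=F'(0)$. Then $|m|\le\pi\epsilon$. If $\pi=0$, the expectation in \eqref{eq:Jadd} is one, so assume $\pi>0$. We have $F''\ge\pi v$ on $[-1,1]$ and $\epsilon\le v$. Hence $F'$ vanishes at some $t\in[-1,1]$, and at that point
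\[
F(t)\ge mt+\tfrac12\pi vt^2\ge-\frac{m^2}{2\pi v}.
\]

Tilt the law of $\Sigma$ by $e^{t\Sigma}$. Under the tilted law, $\Sigma$ has mean zero and is a sum of $n\pi$ independent, uniformly bounded terms, each of variance at least $v$. By the Berry--Esseen theorem there are constants $A,c_1>0$ such that $0\le\Sigma\le A$ with tilted probability at least $c_1/\sqrt n$, once $n\pi$ exceeds a constant. For smaller $n\pi$ this remains true after changing the constants, since $\Sigma$ is then bounded, has a nonnegative atom, and has atoms of mass bounded below. Therefore, with $c_2>0$ independent of $n$ and $u^n$,
\begin{equation}\label{eq:loss}
\E\big[e^{-\alpha\Sigma}\mathbf{1}\{\Sigma\ge0\}\big]\ge\frac{c_2}{\sqrt n}\exp\Big\{-\frac{nm^2}{2\pi v}\Big\}.
\end{equation}

We absorb this loss in the window of Lemma~\ref{lem:window}. Take $h_1(u)=L_u'(0)/\epsilon$, or $h_1=0$ if $\epsilon=0$, and take $h_2(u)=\mathbf{1}\{u\ne0\}-\pi_0$. Both are even, bounded by one and centered under $\kappa$; for $h_1$ the centering is the equation $\E[\Delta]=0$. If $\epsilon=0$ there is no loss. Otherwise the averages of $h_1$ and $h_2$ along $u^n$ are $m/\epsilon$ and $\pi-\pi_0$, and there are two cases.

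{\it Case (a): $\pi\ge\pi_0/2$.} By \eqref{eq:condition},
\[
\frac{m^2}{2\pi v}\le\frac{m^2}{\pi_0v}\le\frac{\sigma^2}8\Big(\frac m\epsilon\Big)^2 .
\]

{\it Case (b): $\pi<\pi_0/2$.} Using $|m|\le\pi\epsilon$ and \eqref{eq:condition},
\[
\frac{m^2}{2\pi v}\le\frac{\pi_0\epsilon^2}{4v}\le\frac{\sigma^2\pi_0^2}{32}\le\frac{\sigma^2}8(\pi-\pi_0)^2 .
\]

Combining \eqref{eq:Jadd}, \eqref{eq:loss} and Lemma~\ref{lem:window}, we obtain $J(x,x')\ge c_3\,n^{-1/2}e^{nE}\mathcal{K}(x'-x)$ on all of $\X^n$, for a constant $c_3>0$. The average entry of $\mathcal{K}(x'-x)$ is at least $(n+1)^{-2}|\X|^{-n}$. Lemma~\ref{lem:kernel} now gives \eqref{eq:addconverse}.
\end{proof}

\begin{corollary}[cost of mismatch near the tilted family]\label{cor:open}
Let $\X=\mathbb{F}_2^k$ and $\rho\ge1$, with no side information. Let $\mu^\circ$ be a positive distribution such that $(\mu^\circ)^{1/(1+\rho)}$ has no vanishing Fourier coefficient. Let $\nu^\circ\propto(\mu^\circ)^{1/\beta}$ with $\beta>0$. For all $(\mu,\nu)$ in an open neighborhood of $(\mu^\circ,\nu^\circ)$,
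\[
C_\rho=k\log2-E_\rho(\nu\|\mu).
\]
The same holds on any finite abelian group if all distributions are required to be even, with $\log|\X|$ in place of $k\log2$.
\end{corollary}

\begin{proof}
Consider first $(\mu^\circ,\nu^\circ)$. With $\alpha=\beta/(1+\rho)$ we get $\gamma=\nu_\alpha\propto(\mu^\circ)^{1/(1+\rho)}$. Then $Z$ and $Z'$ are independent with the same law, so $\E[\Delta]=0$ and this $\alpha$ is optimal. We have $\hat\kappa=|\hat\nu_\alpha|^2>0$. The map $(Z,Z')\mapsto(-Z',-Z)$ preserves the joint law and the difference, and negates $\Delta$. Hence $\epsilon=0$. If $\Delta$ were constant given a difference $u\ne0$, then $\nu_\alpha$ would be invariant under translation by $u$, and $\hat\nu_\alpha(\chi)$ would vanish whenever $\chi(u)\ne1$. Hence $v>0$.

Since $\nu^\circ$ is not uniform, the objective in \eqref{eq:E} is strictly convex. Its minimizer, and with it $\sigma,\pi_0,\epsilon,v$, varies continuously near $(\mu^\circ,\nu^\circ)$. Thus Assumption~\ref{ass:alpha} and \eqref{eq:condition} hold for all nearby even pairs. On $\mathbb{F}_2^k$ every pair is even.
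\end{proof}

The Fourier condition excludes only a null set of distributions on $\mathbb{F}_2^k$. By Theorem~\ref{thm:matched}, the matched cutoff rate is $\log|\X|-H_{1/(1+\rho)}(\mu)$, where $H_{1/(1+\rho)}$ is the R\'enyi entropy. In the neighborhood of Corollary~\ref{cor:open}, the best code therefore loses exactly $E_\rho(\nu\|\mu)-H_{1/(1+\rho)}(\mu)$. This is the mismatch penalty of~\cite[Corollary~3]{SLBM}.

\subsection{Sharpness}

We now show why the hypotheses are there. We use the product-channel method of~\cite{CN}, with a weak parity constraint on each block. Let $\tau(\chi)=\E_\gamma|\hat\nu_\alpha(\chi|S)|^2$.

\begin{lemma}[gain from a weak parity check]\label{lem:parity}
Let $\rho>0$ and let Assumption~\ref{ass:alpha} hold. If
\begin{equation}\label{eq:parity}
2\re\big(\hat\kappa(\chi)^r\big)<(1-\rho)\,\tau(\chi)^r
\end{equation}
for some character $\chi$ and integer $r\ge1$, then $C_\rho>\log|\X|-E_\rho(\nu\|\mu)$.
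\end{lemma}

\begin{proof}
The trivial character does not satisfy \eqref{eq:parity}. For $0<\eta<1$ and $|\theta|=1$, we may therefore draw independent blocks of $r$ letters from the distribution
\[
|\X|^{-r}\big(1+\eta\re(\theta\chi(x_1+\dots+x_r))\big),
\]
padding with a fixed letter if $r$ does not divide $n$. Apply Markov's inequality to the $\alpha$-th power of the metric. It bounds $\E[p^\rho]$ by a product with one factor per block, equal to
\[
|\X|^{-r\rho}e^{r\rho E}\;\E\big[(1+\eta\re\omega)(1+\eta\re(\omega\Theta))^\rho\big].
\]
Here $\omega=\theta\chi(X_1+\dots+X_r)$ with uniform $X_i$, and $\Theta=\prod_i\chi(Z_i)\overline{\hat\nu_\alpha(\chi|S_i)}$ with $(Z_i,S_i)\sim\gamma$, all drawn independently. We have $\E[\Theta]=\hat\kappa(\chi)^r$ and $\E|\Theta|^2=\tau(\chi)^r$. Averaged over $\theta$ on the unit circle, the last expectation is
\[
1+\frac{\rho\eta^2}4\Big(2\re\big(\hat\kappa(\chi)^r\big)-(1-\rho)\tau(\chi)^r\Big)+O(\eta^3).
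\]
It is thus less than one for some $\theta$ and small $\eta$, and Lemma~\ref{lem:random} applies.
\end{proof}

\begin{corollary}[the hypotheses cannot be dropped]\label{cor:sharp}
\leavevmode
\begin{enumerate}
\item For every $\rho\in(0,1)$ there are a binary-input channel with four outputs and a positive metric such that $C_\rho>R_\rho$.
\item Let $\X=\mathbb{Z}_3$ and $\rho=1$, with no side information. Let $\mu$ be positive, let $\nu$ be nonuniform, and let Assumption~\ref{ass:alpha} hold. Then $C_1>\log3-E_1(\nu\|\mu)$ unless $\mu$ is a positive tilt of $\nu$.
\end{enumerate}
\end{corollary}

\begin{proof}
1) Let $\X=\mathbb{F}_2$ and $S\in\{1,2\}$. For $\Lambda>1$, take the model odds $\nu(0|1)/\nu(1|1)=e^\Lambda$ and $\nu(0|2)/\nu(1|2)=e$. Let $(Z,S)$ take only the values $(0,1)$ and $(1,2)$. The model's log-odds $\ell$ in favor of the true noise bit is then $\Lambda$ or $-1$, respectively. Put $t=\tanh(\ell/2)$.

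Let $\gamma$ give the value $(1,2)$ the mass $\eta$ for which $\E_\gamma[\ell(1-t)]=0$, and take $\mu\propto\gamma\,\nu^\rho$. At $\alpha=1$ we have $\E[\Delta]=-\frac12\E_\gamma[\ell(1-t)]=0$, so $\alpha=1$ is optimal. For the nontrivial character, $\hat\kappa=\E_\gamma[t]$ and $\tau=\E_\gamma[t^2]$. The equation defining $\eta$ gives
\[
\hat\kappa-\tau=\eta\,\big(1+\tanh\tfrac12\big)\Big(\frac{\tanh(\Lambda/2)}\Lambda-\tanh\tfrac12\Big)<0 .
\]
As $\Lambda\to\infty$, we have $\eta\to0$, $\hat\kappa\to1$ and $E\to0$. For large $\Lambda$ we thus have $0<\hat\kappa<\tau$, and \eqref{eq:parity} holds for large $r$. Hence $C_\rho>\log2-E$.

It remains to check that $R_\rho\le\log2-E$. For fixed $\alpha$, the sum in \eqref{eq:R} is $g(b)+g(-b)$, where
\[
g=(1+\Psi)^{-1/\rho},\qquad\Psi(b)=\E_\mu[\psi(b-\alpha\ell)],\qquad\psi(x)=(1+e^x)^\rho-1 .
\]
For $\rho<1$ we have $0<\psi'\le\psi$ and $\psi''\ge\rho\psi'$, and $\Psi$ inherits these inequalities. Where $\Psi\le\rho^2/2$, they give $(1+\Psi)\Psi''\ge(1+1/\rho)\Psi'^2$, that is, $g''\le0$. So if $\Psi(|b|)\le\rho^2/2$, then $g(b)+g(-b)\le2g(0)\le2e^{-E}$. Otherwise $g(b)+g(-b)\le1+(1+\rho^2/2)^{-1/\rho}$, which is also below $2e^{-E}$ for large $\Lambda$.

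2) Let $\chi$ be nontrivial. If $\hat\kappa(\chi)=\hat\gamma(\chi)\overline{\hat\nu_\alpha(\chi)}$ is not real, one of its powers has negative real part, and Lemma~\ref{lem:parity} applies. Suppose that it is real. A real function on $\mathbb{Z}_3$ with sum zero is determined by its coefficient at $\chi$. Hence $\hat\nu_\alpha(\chi)\ne0$, and $\gamma-\nu_\alpha=\theta(\nu_\alpha-\mathbf{u})$ for a real $\theta$, where $\mathbf{u}$ is uniform. Integrate $\log\nu$ against both sides. The left side gives zero, since $\E[\Delta]=0$, while $\nu_\alpha-\mathbf{u}$ gives a positive number. Thus $\gamma=\nu_\alpha$, and $\mu\propto\nu^{2\alpha}$.
\end{proof}

\section{Applications to Sequential Decoding}\label{sec:sequential}

We return to binary inputs. A tree code is a complete $B$-ary tree of depth $t$ whose edges carry words of $\{0,1\}^\ell$, with distinct words on sibling edges. Its codewords are the label sequences of the paths to the leaves. It has length $n=t\ell$ and rate $(\log B)/\ell$.

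The score of a node is the sum of $\lambda(y_i)x_i-f(y_i)$ along the path to it, where the bias $f$ is any function of the output letter. The bias has no effect on comparisons at equal depth. Starting from the root, the stack decoder repeatedly removes a node of highest score and inserts its children. As in the guessing model of~\cite{Arikan96}, the search continues until the transmitted leaf is removed. Let $N_t$ be the number of removals.

Theorem~\ref{thm:binary} does not bound $N_t$ directly. A leaf with a high score may be hidden behind an ancestor with a low score, and a code might exploit this. The next theorem shows that doing so cannot raise the cutoff rate.

\begin{theorem}[computational cutoff rate]\label{thm:stack}
Consider a binary-input memoryless channel and a positive metric with $W_0(\lambda>0)>0$ and $W_1(\lambda<0)>0$.
\begin{enumerate}
\item Fix $B$, $\ell$ and $\rho\ge1$. For all tree codes and all biases,
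\[
\liminf_{t\to\infty}\frac1{t\ell}\log\|N_t\|_\rho\ge\frac{\log B}\ell-R_\rho .
\]
\item If $0<R<R_1$, there are $B$ and $\ell$ with $(\log B)/\ell\ge R$, a bias, and tree codes such that $\E[N_t]=O(t)$.
\end{enumerate}
Thus the rate of Corollary~\ref{cor:mean} separates linear from exponential mean work.
\end{theorem}

\begin{proof}
1) Say that $x'$ {\em leads} $x$ if $\sum_{i\le j}\lambda(y_i)(x'_i-x_i)>0$ for every $j$ from the first differing position onward. Every word leads itself. We claim that a leaf $x'\ne x$ which leads $x$ is removed before $x$. Below their last common ancestor, take the node of lowest score on the path to $x$. Since sibling labels are distinct, every node below that ancestor on the path to $x'$ has a strictly higher score. One of these nodes is in the stack from the removal of the ancestor until the removal of $x'$, which proves the claim. So $N_t$ is at least the number of codewords that lead the transmitted one.

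Fix $\delta>0$ and a length $m$ for which Lemma~\ref{lem:minorant} holds. Cut the positions into $k=\lfloor n/m\rfloor$ segments of length $m$ and a final remainder. A fraction at least $(m+1)^{-k}$ of the codewords share the same type in every segment. Let $A$ be the set of all words with these types. Let $\varphi_s$, $J_s$ and $K_s$ be given by the lemma for segment $s$. By the triangle inequality, $\varphi=\prod_s\frac12(1+\varphi_s)$ is a test function. Note that $K_s\le J_s\le1$.

There are finitely many pairs of words of length $m$. We can therefore choose $L$, independent of $t$, so that requiring $|\lambda(y_i)|\le L$ throughout a segment keeps at least half of every entry of every $J_s$. Choose $\eta\in(0,1)$ with $W_0(\lambda\ge\eta)\ge\eta$ and $W_1(\lambda\le-\eta)\ge\eta$, and an integer $r>mL/\eta$. For $x,x'\in A$, consider the following event.
\begin{itemize}
\item In the first $r$ segments where the words differ (or all of them, if there are fewer), and in the remainder, each differing position has $\lambda(y_i)(x_i'-x_i)\ge\eta$.
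\item In every other segment, $|\lambda(y_i)|\le L$ throughout and the sum of $\lambda(y_i)(x_i'-x_i)$ is nonnegative.
\end{itemize}
On this event $x'$ leads $x$: the initial lead $r\eta$ exceeds any drop within a later segment, and no later segment ends with a net loss. The segments are independent, so the $\varphi$-weighted probability of the event is at least
\[
(\eta^m/2)^{r+1}\,4^{-k}\prod_{s=1}^kK_s(x^{(s)},x'^{(s)}),
\]
where $x^{(s)}$ is the $s$-th segment of $x$. This is a regular kernel on $A$. Apply Lemma~\ref{lem:kernel} to the subcode in $A$, with $\mathcal{B}(x,x')$ the event that $x'$ leads $x$. Accounting for the probability that a word of the subcode is sent, we get
\[
\|N_t\|_\rho\ge(\eta^m/2)^{r+1}\big(4(m+1)^2\big)^{-k}B^te^{-km(R_\rho+\delta)}.
\]
Let $t\to\infty$, then $m\to\infty$, and finally $\delta\to0$.

2) We adapt the classical random tree argument~\cite{Gallager}. Choose $\alpha>0$ with $R<\log(2/(1+\zeta_\alpha))$. Choose $b$ so that $T=T_{\alpha,b}$ has $\E[1/T(a|Y_a)]=1+\zeta_\alpha$ for both $a$. Let $\T$ be the set of words of length $\ell$ and weight $\ell/2$, and let $B=\lceil e^{\ell R}\rceil$. For large even $\ell$ there is $\theta>0$ such that
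\[
\omega_1\triangleq\frac{B\theta}{|\T|}<1,\qquad\omega_2\triangleq\frac{(1+\zeta_\alpha)^\ell}\theta<1 .
\]
Define the bias by $\alpha f(y)=\log(1+e^{\alpha\lambda(y)+b})-b/2-(\log\theta)/\ell$. An edge with label $x\in\T$ and score increment $g$ then has $e^{\alpha g}=\theta\prod_iT(x_i|y_i)$.

Label each set of siblings by sampling from $\T$ without replacement, independently for different parents. On the correct path, the variables $e^{-\alpha g}$ are independent with mean $\omega_2$. Given the correct path and the output, the variables $e^{\alpha g}$ along a wrong path are independent with mean at most $\theta/|\T|$, except for an extra factor of at most two on the first edge.

Consider a wrong node $d$ levels below its last correct ancestor. It is removed only if its score is at least that of a correct node $j\ge1$ levels below the same ancestor, because such a node is in the stack at that time. For given ancestor, $d$ and $j$, Markov's inequality bounds the expected number of these wrong nodes by $2\omega_1^d\omega_2^j$. The ensemble average of $N_t$ is therefore at most
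\[
t+1+\frac{2t\,\omega_1\omega_2}{(1-\omega_1)(1-\omega_2)},
\]
and for each $t$ some tree code does as well.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For binary inputs, positive metrics and moments of order at least one, the mismatched guesswork of the best code has a single-letter exponent. When the metric can mistake each letter for the other, the same rate at $\rho=1$ governs the mean work of the stack decoder. For even additive noise near a generic positive tilt of the model, and again for $\rho\ge1$, coding removes none of the penalty found in~\cite{SLBM}.

The factor $1-\rho$ in \eqref{eq:parity} shows where these converses stop. For $\rho<1$, a code can profit from making the number of competing codewords fluctuate, and the cutoff rate remains unknown in that range. It is also open for general noise on groups such as $\mathbb{Z}_3$, where complex Fourier coefficients allow a gain already at $\rho=1$.

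\end{document}
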